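# Local and Near-Optimal Preconditioning for Sparse Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A parallel preconditioner should be built at each mesh node from nearby matrix entries alone, whereas the best sparse approximate inverse is defined by a global semidefinite program. We determine how much local construction loses. We first prove that on every diagonally dominant matrix, one-level additive Schwarz with overlap $2s$ is within a constant factor of every approximate inverse with $s$ nonzeros per row, whatever its pattern. The factor is 24 on planar graphs and 40 on three-dimensional grids, and the comparison holds for each eigenvalue. On matrices assembled from semidefinite elements, the optimal condition number is at worst squared. We then prove that no local construction does better: on planar graphs the square is unavoidable, and for general positive definite matrices the loss is unbounded. We finally deduce that a minor-closed class of graphs admits near-optimal local preconditioning of all positive definite matrices if and only if it has bounded treewidth.**

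## I. Introduction

The preconditioned conjugate gradient method (PCG) suits parallel hardware when the preconditioner can be both built and applied with short-range communication. For the block tridiagonal systems of optimal control, Yang, Ohtsuka, Plancher and Jones [1], following [2], construct a family of such preconditioners and identify its best member. This raises a broader question: can a locally built preconditioner compete with the best of *all* sparse preconditioners, on every matrix? The question is not confined to paths, since networked control problems [3] and discretized PDEs lead to meshes in two and three dimensions.

The classical guarantees of this kind concern scaling. Jacobi is the best diagonal preconditioner for 2-cyclic matrices [4], and the same holds blockwise [5]. In general its loss is bounded by the number of nonzeros per row [6], and it at worst squares the optimal condition number [7]. Wider patterns have been optimized numerically [8]–[10], or for surrogate objectives such as Frobenius norms and Kaporin's number [11]–[13]. We know of no analogue of [6] for such patterns on meshes. On the negative side, exact Cholesky factors are known to depend nonlocally on the matrix [14], but this does not limit the condition number that a local construction can reach.

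Our contributions, summarized in Table I, are: (1) A proof that overlapping Schwarz is within a constant factor of every sparse approximate inverse on diagonally dominant matrices, and within a square on assembled matrices; (2) A proof that Schwarz dominates, up to a constant, every local construction that always gives a convergent splitting; (3) Matching lower bounds against all local constructions, and a resulting classification of graph classes; and (4) A sparse matrix with an exactly sparse inverse but no good sparse factorized approximate inverse.

**TABLE I.** Condition numbers from local construction, where $\kappa^*$ is the optimum over preconditioners of a given range.

| Matrices | Graphs | Schwarz achieves | Worst case of every local rule |
|---|---|---|---|
| Diagonally dominant | Planar | $\le 24\,\kappa^*$ | |
| Assembled | Planar | $\le 6\,(\kappa^*)^2$ | $\ge c\,(\kappa^*)^2$ |
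| All positive definite | Planar | | unbounded, with $\kappa^*$ bounded |
| All positive definite | Bounded treewidth | $\le 2\,\kappa^*$ | |

## II. Preliminaries

*Notation:* We write s.p.d. for symmetric positive definite, $\preceq$ for the semidefinite order, $|u|$ for the Euclidean norm, and $\|u\|_A^2=u^TAu$. A preconditioner is represented by its action $G\approx A^{-1}$. The eigenvalues $\lambda_j(GA)$ are ordered increasingly, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

### A. Sparse positive definite matrices

Fix a finite graph with vertex set $V$, in which each vertex carries a block of unknowns. Throughout, $A$ is s.p.d., and $A_{ij}=0$ unless $i=j$ or $i$ and $j$ are adjacent, written $i\sim j$. A path gives a block tridiagonal matrix. Distances and diameters are always measured in the whole graph.

**Definition II.1.** The matrix $A$ is

1) *diagonally dominant* if, after some nonsingular block diagonal congruence, $A_{ii}\succeq\sum_{j\sim i}\|A_{ij}\|_2\,I$ for all $i$;
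2) *$p$-assembled* if it is a sum of positive semidefinite matrices, each supported on at most $p$ vertices.

The first class contains all s.p.d. M-matrices and H-matrices. The second contains finite element stiffness matrices. It also contains KKT Schur complements $CH^{-1}C^T$ with block diagonal s.p.d. $H$, when each block of variables enters the constraints of at most $p$ vertices.

### B. Sparse preconditioners and local rules

**Definition II.2.** A matrix $G$ has *range* $r$ if $G_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$. We put
$$\kappa_r(A)=\inf\{\kappa(GA): G\text{ is s.p.d. of range }r\}.$$
The *spread* of $X\subseteq V$ is the minimum of $\sum_t(\operatorname{diam}X_t+1)$ over all families of sets $X_t$ covering $X$. The spread of $G$ is the largest spread of the support of a block column.

A matrix with at most $s$ nonzero blocks per column, in arbitrary positions, has spread at most $s$. A matrix of range $r$ has spread at most $2r+1$.

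**Definition II.3.** Fix the graph, the block sizes and a class of s.p.d. matrices. A *local rule of radius $R$* assigns to each $A$ in the class an s.p.d. matrix $G(A)$ of range $R$. Block row $i$ of $G(A)$ may depend only on the blocks $A_{jk}$ with $j,k$ within distance $R$ of $i$.

The dependence is otherwise arbitrary. It may vary with $i$, use the whole graph, and take unlimited computation. The $m$-step preconditioners of [1] are local rules of radius $2m-1$. Message-passing networks of fixed depth that output s.p.d. approximate inverses are local rules too.

### C. Overlapping Schwarz preconditioners

For a set $U$ of vertices or unknowns, let $A_U^{-1}$ be the inverse of the principal submatrix on $U$, padded with zeros. With $u$ ranging over vectors supported in $U$,
$$f^TA_U^{-1}f=\max_u\,\big(2f^Tu-\|u\|_A^2\big)=\max_{u\ne0}\frac{(f^Tu)^2}{\|u\|_A^2}.\tag{1}$$
In particular, $A_U^{-1}$ increases with $U$.

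**Definition II.4.** For $U_1,\dots,U_q\subseteq V$, put $d_k(i)=\operatorname{dist}(i,V\setminus U_k)\in\{0,1,\dots,\infty\}$. These sets form a *cover with $q$ colors and overlap $\delta$*, where $\delta$ is a positive integer, if every vertex $i$ has $d_k(i)\ge\delta$ for some $k$. The *additive Schwarz preconditioner* [15] is
$$S=\sum_{k=1}^qA_{U_k}^{-1}\preceq qA^{-1}.\tag{2}$$

The connected components of the $U_k$ are the *subdomains*. Applying $S$ consists of independent solves on them, so $A\mapsto S$ is a local rule whose radius is the largest subdomain diameter.

We call the sets $\{d_k=\ell\}$, $0\le\ell<\delta$, the *layers* of color $k$. Since $d_k$ changes by at most one along an edge, a set of spread $s$ meets at most $s$ layers of each color.

**Lemma II.1.** For every $\delta$ there is a cover with overlap $\delta$ and subdomain diameter $O(\delta)$ in the following cases. The implied constant depends only on the class of graphs.

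1) $q=d+1$ for $d$-dimensional grids, with or without diagonal edges.
2) $q=3$ for graphs excluding a fixed minor, in particular planar graphs.
3) $q=2$ for graphs of bounded treewidth.

*Proof.* For Point 1), let $U_k$ consist of the vertices with no coordinate congruent to $2\delta k$ modulo $2\delta(d+1)$. Each coordinate is at distance less than $\delta$ from at most one of these $d+1$ residue classes, so some color has $d_k\ge\delta$.

For Points 2) and 3), Liu [16, Thms. 1.3, 1.7] and Distel [17, Thm. 3] prove the following. There is a constant $c$ such that, for every $\rho>0$, $V$ is covered by $q$ families of sets of diameter at most $c\rho$, with distinct sets of one family more than $\rho$ apart. Take $\rho=2\delta$, and let $U_k$ consist of the vertices at distance less than $\delta$ from the $k$th family. ∎

**Lemma II.2.** Let $0\preceq G\preceq A^{-1}$. Then $GAG\preceq G$. If $G$ is supported on $U$, then also $G\preceq A_U^{-1}$.

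*Proof.* The first claim follows from $G^{1/2}AG^{1/2}\preceq I$. For the second, put $u=Gf$ in the first maximum in (1). ∎

## III. Near-optimality of overlapping Schwarz

In this section we compare $S$ with an arbitrary sparse $G$, scaled so that $0\preceq G\preceq A^{-1}$. An inequality $G\preceq\eta S$ then gives $\lambda_j(GA)\le\eta\,\lambda_j(SA)$ for every $j$. If $G$ is s.p.d., we may take $\lambda_{\max}(GA)=1$, and (2) gives $\kappa(SA)\le q\eta\,\kappa(GA)$.

### A. Diagonally dominant matrices

We will split $Gf$ among the colors by a partition of unity adapted to $A$, as is done for high-contrast diffusion [18], [19]. The main step is to bound the cost of this splitting using only the sparsity of $G$. It combines the classical supersolution proof of Hardy inequalities (see [20]) with an average over layers in the spirit of Baker [21].

Assume that $A$ has been scaled as in Definition II.1. Put $c_{ij}=\|A_{ij}\|_2$, and let $\mathcal L$ be the scalar Laplacian $(\mathcal Lh)_i=\sum_{j\sim i}c_{ij}(h_i-h_j)$. Summing once over each edge,
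$$\|u\|_A^2=\sum_{i\sim j}e_{ij}(u_i,u_j)+\sum_iu_i^TM_iu_i,\qquad M_i\succeq0,\tag{3}$$
where $e_{ij}(x,y)=c_{ij}(|x|^2+|y|^2)+2x^TA_{ij}y$ satisfies
$$c_{ij}(|x|-|y|)^2\le e_{ij}(x,y)\le2c_{ij}(|x|^2+|y|^2).\tag{4}$$

**Lemma III.1.** Let $h:V\to[0,1]$ satisfy $\mathcal Lh\ge0$ on $\Omega\subseteq V$, and put $\gamma_i=\sum_{j\sim i}c_{ij}(h_i-h_j)^2$. Then every $v$ supported in $\Omega$ satisfies $\sum_i\gamma_i|v_i|^2\le\|v\|_A^2$.

*Proof.* For $\varepsilon>0$ let $g=1+\varepsilon-(1-h)^2$, so that $\varepsilon\le g\le1+\varepsilon$. We have
$$g_i-g_j=2(1-h_i)(h_i-h_j)+(h_i-h_j)^2,$$
and hence $(\mathcal Lg)_i\ge\gamma_i$ on $\Omega$. With $y_i=|v_i|$,
$$(y_i-y_j)^2-(g_i-g_j)\Big(\frac{y_i^2}{g_i}-\frac{y_j^2}{g_j}\Big)=g_ig_j\Big(\frac{y_i}{g_i}-\frac{y_j}{g_j}\Big)^2\ge0.$$
Multiply by $c_{ij}$ and sum over the edges. By (3) and (4),
$$\|v\|_A^2\ge y^T\mathcal Ly\ge\sum_i\frac{(\mathcal Lg)_i}{g_i}y_i^2\ge\frac1{1+\varepsilon}\sum_i\gamma_iy_i^2.$$
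Let $\varepsilon\to0$. ∎

For each color $k$, let $\chi_k$ minimize $\chi^T\mathcal L\chi$ subject to $\chi=1$ on $F_k=\{d_k\ge\delta\}$ and $\chi=0$ outside $U_k$. Truncation does not increase the energy, so we may take $0\le\chi_k\le1$. Then $\mathcal L\chi_k$ is nonnegative on $F_k$, zero on $U_k\setminus F_k$, and nonpositive outside $U_k$. Let $\Gamma_k$ be the block diagonal matrix whose $i$th block is
$$\sum_{j\sim i}c_{ij}\big(\chi_k(i)-\chi_k(j)\big)^2\,I.$$

**Lemma III.2.** If $0\preceq G\preceq A^{-1}$ has spread at most $\delta/2$, then $G\Gamma_kG\preceq2G$.

*Proof.* Fix $0\le\ell<\delta$ and suppose that $v$ vanishes on the layer $\{d_k=\ell\}$. Write $v=v_++v_-$, with supports in $\{d_k>\ell\}\subseteq U_k$ and $\{d_k<\ell\}\subseteq V\setminus F_k$. No edge joins these supports, so $v_+$ and $v_-$ are $A$-orthogonal. Apply Lemma III.1 to $v_+$ with $h=\chi_k$, and to $v_-$ with $h=1-\chi_k$. Both choices have the same weights $\gamma_i$, so
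$$v^T\Gamma_kv\le\|v\|_A^2.\tag{5}$$

Obtain $\Gamma_{k\ell}$ from $\Gamma_k$ by setting the $i$th block to zero whenever block column $i$ of $G$ meets this layer. Put $T=\Gamma_{k\ell}^{1/2}G\Gamma_{k\ell}^{1/2}$. For every $z$, the vector $v=G\Gamma_{k\ell}^{1/2}z$ vanishes on the layer. By (5) and Lemma II.2,
$$z^TT^2z=v^T\Gamma_{k\ell}v\le\|v\|_A^2\le z^TTz.$$
Thus $T\preceq I$, which is equivalent to $G^{1/2}\Gamma_{k\ell}G^{1/2}\preceq I$.

Each block column meets at most half of the $\delta$ layers, so $\frac1\delta\sum_\ell\Gamma_{k\ell}\succeq\frac12\Gamma_k$. Averaging over $\ell$ gives $G^{1/2}\Gamma_kG^{1/2}\preceq2I$. ∎

**Theorem III.1.** Let $A$ be diagonally dominant, on any graph, and let the cover have $q$ colors and overlap $\delta\ge2s$. Every $G$ of spread at most $s$ with $0\preceq G\preceq A^{-1}$ satisfies
$$G\preceq2(q+1)\,S.$$
Consequently, every s.p.d. $G$ with at most $s$ nonzero blocks per row satisfies
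$$\kappa(SA)\le2q(q+1)\,\kappa(GA).$$

*Proof.* A block diagonal congruence of $A$ transforms $G$ and $S$ in the same way and preserves block patterns. We may therefore assume (3).

Let $(\theta_1(i),\dots,\theta_q(i))$ be the Euclidean projection of $(\chi_1(i),\dots,\chi_q(i))$ onto the probability simplex. It has the form $\theta_k(i)=\max(\chi_k(i)-t_i,0)$. Some $\chi_k(i)$ equals one, so $t_i\ge0$. Hence $\theta_k$ vanishes outside $U_k$. Projection onto a convex set is nonexpansive, so
$$\sum_k\big(\theta_k(i)-\theta_k(j)\big)^2\le\sum_k\big(\chi_k(i)-\chi_k(j)\big)^2.\tag{6}$$

Given $f$, let $u=Gf$ and $u^k_i=\theta_k(i)u_i$, so that $u=\sum_ku^k$. Writing $(ax,by)=\frac{a+b}2(x,y)+\frac{a-b}2(x,-y)$ and using (4), we get
$$e_{ij}(ax,by)\le2\Big(\frac{a+b}2\Big)^2e_{ij}(x,y)+c_{ij}(a-b)^2(|x|^2+|y|^2).$$
Take $a=\theta_k(i)$, $b=\theta_k(j)$, and sum over colors and edges. Points of the simplex have Euclidean norm at most one, so (3) and (6) give
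$$\sum_k\|u^k\|_A^2\le2\|u\|_A^2+\sum_ku^T\Gamma_ku\le(2+2q)\,f^TGf.$$
The last step uses Lemmas II.2 and III.2. Finally, by (1) and the Cauchy–Schwarz inequality,
$$f^TGf=\sum_kf^Tu^k\le(f^TSf)^{1/2}\big((2+2q)f^TGf\big)^{1/2}.\qquad∎$$

By Lemma II.1, the factor $2q(q+1)$ is 24 on planar graphs and 40 on three-dimensional grids, with subdomains of diameter $O(s)$. It does not depend on $s$, the entries of $A$, the vertex degrees or the block sizes.

**Remark III.1.** Suppose that $A_0\preceq A\preceq\omega A_0$, where $A_0$ is diagonally dominant on the same graph. Then $G\preceq A^{-1}\preceq A_0^{-1}$ and $(A_0)_U^{-1}\preceq\omega A_U^{-1}$, so Theorem III.1 holds for $A$ with an extra factor $\omega$. This covers linear finite elements for diffusion with an arbitrary positive scalar coefficient on each element. There $\omega$ depends only on the dimension and the shape regularity of the mesh [22].

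**Remark III.2.** The comparison survives any additive coarse correction $Q\succeq0$. Let $G\succeq0$ have spread at most $s$, and scale so that $\lambda_{\max}((G+Q)A)=1$. With $\eta=2(q+1)$,
$$G+Q\preceq\eta S+Q\preceq(q\eta+1)A^{-1}.$$
Replacing the smoother $G$ by $\eta S$ therefore multiplies the condition number by at most $q\eta+1$.

### B. Assembled matrices

**Lemma III.3.** Let $A$ be any s.p.d. matrix. Let $G=\sum_tG_t\preceq A^{-1}$, where each $G_t\succeq0$ is supported on a set of spread at most $s$. If $\delta\ge2qs$, then $G\preceq2S$.

*Proof.* For $0\le\ell<\delta$ let $\Omega_\ell=\{i:d_k(i)\ne\ell\text{ for all }k\}$. A connected component of $\Omega_\ell$ contains a vertex with $d_k\ge\delta$ for some $k$. Then $d_k>\ell$ on the whole component, which therefore lies in $U_k$. Different components are not coupled by $A$. Assigning each to one such color gives $A_{\Omega_\ell}^{-1}\preceq S$.

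By Lemma II.2, the sum of those $G_t$ that are supported in $\Omega_\ell$ is at most $S$. Each $G_t$ is supported in $\Omega_\ell$ for at least $\delta-qs\ge\delta/2$ values of $\ell$. Average over $\ell$. ∎

**Theorem III.2.** Let $A$ be $p$-assembled and $\delta\ge2qps$. Every $G$ of spread at most $s$ with $0\preceq G\preceq A^{-1}$ satisfies $GAG\preceq2S$. Consequently $\lambda_j(GA)^2\le2\lambda_j(SA)$ for all $j$, and every s.p.d. $G$ of spread at most $s$ satisfies
$$\kappa(SA)\le2q\,\kappa(GA)^2.$$

*Proof.* Write $A=\sum_eA_e$ as in Definition II.1. Then $\sum_eGA_eG=GAG\preceq A^{-1}$. Each term is positive semidefinite and is supported on the union of at most $p$ column supports of $G$. This union has spread at most $ps$, so Lemma III.3 applies. ∎

### C. Covers with two colors

With two colors, no assumption on $A$ is needed. This case is elementary, being an instance of the splitting of semidefinite matrices with chordal patterns [23]. We record it for the classification below.

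**Lemma III.4.** Let $q=2$ and $\delta>r$. Every s.p.d. $G\preceq A^{-1}$ of range $r$ satisfies $G\preceq S$.

*Proof.* Let $X=V\setminus U_1$, which we may assume nonempty. Its distance from $V\setminus U_2$ exceeds $r$, so $G_2=G_{VX}(G_{XX})^{-1}G_{XV}$ is supported on $U_2$. The Schur complement $G_1=G-G_2\succeq0$ is supported on $U_1$. Apply Lemma II.2 to both terms. ∎

## IV. Limits of local construction

In this section we first bound every local rule in terms of $S$. We then construct matrices on which $S$ is much worse than the optimum, and combine the two facts.

### A. Comparison of local rules with Schwarz

Let $U_1,\dots,U_q$ be sets of unknowns and define $S$ by (2). For $\tau\subseteq\{1,\dots,q\}$ put $U_\tau=\bigcap_{k\in\tau}U_k$, where $U_\emptyset$ contains all unknowns. Let $A^{(\tau)}$ agree with $A$ on $U_\tau\times U_\tau$ and with the identity matrix elsewhere. This matrix is s.p.d., and it is $p$-assembled if $A$ is.

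**Theorem IV.1.** Let $G(\cdot)$ be a local rule of radius $R$ that is defined on all the $A^{(\tau)}$. Suppose that the unknowns of each ball of radius $R$ lie in a single $U_k$. Then
$$G(A)\preceq\frac{2^{q-1}}q\,\Lambda\,S,\qquad\Lambda=\max_{\tau\ne\emptyset}\lambda_{\max}\big(G(A^{(\tau)})A^{(\tau)}\big).$$

*Proof.* Let $G_\tau$ be the principal submatrix of $G(A^{(\tau)})$ on $U_\tau$, padded with zeros. Then $G_\emptyset=G(A)$, and $0\preceq G_\tau\preceq\Lambda A_{U_\tau}^{-1}$ for $\tau\ne\emptyset$.

Fix a vertex $i$, and choose $k$ so that $U_k$ contains the ball of radius $R$ around $i$. For $\tau\not\ni k$, the sets $U_\tau$ and $U_{\tau\cup\{k\}}$ have the same intersection with this ball. By locality, $G_\tau$ and $G_{\tau\cup\{k\}}$ have the same block row $i$. Hence $\sum_\tau(-1)^{|\tau|}G_\tau=0$. Dropping the nonempty sets of even size gives
$$G(A)\preceq\sum_{|\tau|\text{ odd}}G_\tau\preceq\Lambda\sum_{|\tau|\text{ odd}}\frac1{|\tau|}\sum_{k\in\tau}A_{U_k}^{-1}=\frac{2^{q-1}}q\,\Lambda\,S.\qquad∎$$

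**Remark IV.1.** The multi-splittings in [1] are required to be convergent for every input. For a general rule this requirement reads $\rho(I-G(A)A)<1$, where $\rho$ is the spectral radius, and it implies $\Lambda<2$. Every such rule therefore satisfies $G(A)\preceq2^q(S/q)$ on every s.p.d. matrix, for any cover with overlap $R+1$. The damped rule $S/q$ is itself always convergent.

### B. A sparse matrix with a sparse inverse

We start from the quaternionic unimodular row of Ojanguren and Sridharan [24]. Parimala [25] used it to obtain a positive definite polynomial matrix with constant determinant that is not congruent to a constant one. We derive the identities we need directly.

Let $\mathrm i=\sqrt{-1}$, $J_1=\begin{bmatrix}\mathrm i&0\\0&-\mathrm i\end{bmatrix}$ and $J_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. These matrices are skew-Hermitian, square to $-I$, and anticommute. For real $x,y$ define
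$$Z=\begin{bmatrix}xI+J_1&\ yI+J_2\end{bmatrix},\qquad E=\begin{bmatrix}-y&1&0&0\\2\mathrm i&0&y&0\end{bmatrix},\qquad W=\begin{bmatrix}Z\\E\end{bmatrix}.$$
If $w_1,\dots,w_4$ are the rows of $W$, then $w_2-yw_1-(x-\mathrm i)w_3+yw_4=(0,0,-1,0)$. Expanding the determinant now gives $\det W=-2\mathrm i$. The last two columns of $W^{-1}$ therefore form a polynomial matrix $D$ of degree at most 3, with
$$ZD=0,\qquad ED=I.$$

We have $ZZ^*=\phi I$, where $\phi=2+x^2+y^2$. Put $K=\phi EE^*-EZ^*ZE^*$, which has degree at most 4. Then $K/\phi$ is the Schur complement of $\phi I$ in $WW^*$. It follows that $K$ is positive definite, that $\det K=|\det W|^2=4$, and that $\phi K^{-1}$ equals the lower right block $D^*D$ of $(WW^*)^{-1}$. Thus
$$A_1=K^{-1}=\tfrac14\operatorname{adj}K,\qquad A_2=\phi A_1=D^*D\tag{7}$$
are positive definite $2\times2$ polynomial matrices of degree at most 6.

Now let $L\ge9$ be odd and $0<\mu\le1$. On the torus $\mathbb Z_L^2$ put
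$$\partial_1u(a,b)=\frac{u(a+1,b)-u(a-1,b)}{2\mathrm i},$$
and define $\partial_2$ likewise. Substitute $x=\partial_1/\mu$ and $y=\partial_2/\mu$. These are commuting Hermitian operators, so the identities and positivity statements above persist. The eigenvalues of $\partial_1$ and $\partial_2$ are $\sin(2\pi k/L)$. Hence $\phi=2$ on constant functions, and $\sin^2(\pi/L)\le\mu^2\phi\le4$ on their orthogonal complement. In particular,
$$KA_1=I,\qquad\text{and the spectrum of }\mu^2KA_2\text{ lies in }[2\mu^2,4].\tag{8}$$

Identifying $\mathbb C^2$ with $\mathbb R^4$ makes $A_1$, $A_2$ and $K$ real s.p.d. matrices. To place them on a planar graph, fold each torus coordinate by $a\mapsto\min(a,L-a)$, for $0\le a<L$. Then group the folded points into the bricks
$$\{12j+6k,\dots,12j+6k+11\}\times\{6k,\dots,6k+5\},\qquad j,k\in\mathbb Z.$$
The occupied bricks, joined when they touch, form a subgraph $\mathcal P_L$ of the triangular lattice. Each vertex carries at most $72\cdot4\cdot4=1152$ real unknowns.

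Torus points at $\ell_\infty$-distance at most 6 land in equal or adjacent bricks. So $A_1$, $A_2$ and $K$ all have range 1 on $\mathcal P_L$. For the same reason each row of $D$ is supported on a clique, so $A_2$ is 3-assembled.

A *box* is a product of two cyclic intervals, each with at most $L-8$ points. Below, $C$ denotes positive constants that may depend on $L$ but not on $\mu$, and $X\asymp Y$ means $C^{-1}X\preceq Y\preceq CX$. For $\nu=1,2$, fix a constant function $u_\nu$ with $\|u_\nu\|_{A_\nu}=1$ and put $f_\nu=A_\nu u_\nu$. Since $f_\nu^TA_\nu^{-1}f_\nu=1$, every s.p.d. $G$ satisfies
$$\lambda_{\min}(GA_\nu)\le f_\nu^TGf_\nu.\tag{9}$$

**Lemma IV.1.** If $u$ is supported in a box, then

1) $\|u\|_{A_1}^2\asymp\mu^2\|u\|_{A_2}^2$;
2) $|f_\nu^Tu|\le C\mu^\nu\|u\|_{A_\nu}$ for $\nu=1,2$.

*Proof.* Write $\sigma=Du=(\sigma',\sigma'')$, where $\sigma'$ and $\sigma''$ are $\mathbb C^2$-valued. After a translation, use coordinates $a,b\in\{1,\dots,L\}$ with $\sigma$ supported in $\{2,\dots,L-1\}^2$. For $j+k\le2$ let $\psi_{jk}=(\mathrm ia)^j(\mathrm ib)^k/(j!\,k!)$. On the support of $\sigma$ we have $\partial_1\psi_{jk}=\psi_{j-1,k}$ and $\partial_2\psi_{jk}=\psi_{j,k-1}$, where terms with a negative index are zero. Define the moments
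$$\alpha_{jk}=\mu^{j+k}\sum_{a,b}\overline{\psi_{jk}}\,\sigma',\qquad\beta_{jk}=\mu^{j+k}\sum_{a,b}\overline{\psi_{jk}}\,\sigma''.$$
Testing $Z\sigma=0$ against $\mu^{j+k}\psi_{jk}$ gives
$$\alpha_{j-1,k}+J_1\alpha_{jk}+\beta_{j,k-1}+J_2\beta_{jk}=0,\qquad j+k\le2.$$

Let $\approx$ denote equality up to an error of size at most $C\mu^2|\sigma|$. The moments with $j+k=2$ are $\approx0$ by definition. We use the equations in decreasing order of $j+k$.

- For $j+k=2$ they give $\alpha_{10}\approx0$, $\beta_{01}\approx0$ and $\beta_{10}\approx-\alpha_{01}$.
- For $j+k=1$ they then give $\alpha_{00}\approx J_2\alpha_{01}$ and $\beta_{00}\approx-J_1\alpha_{01}$.
- For $j=k=0$ they give $(J_1J_2-J_2J_1)\alpha_{01}\approx0$.

The commutator equals $2J_1J_2$, which is invertible. So $\alpha_{01}$, $\alpha_{00}$ and $\beta_{00}$ are all $\approx0$. If $P$ is the orthogonal projection onto constant functions, this says that
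$$|P\sigma|\le C\mu^2|\sigma|.\tag{10}$$

By (7), $\|u\|_{A_2}^2=|\sigma|^2$ and $\|u\|_{A_1}^2=\sigma^*\phi^{-1}\sigma$. Point 1) follows from (10) and the bounds on $\phi$.

The projection $P$ commutes with $D$ and $A_\nu$, so $|f_\nu^Tu|\le\|Pu\|_{A_\nu}\le|P\sigma|$. Point 2) now follows from (10) and Point 1). ∎

The next lemma shows that the same matrices are easy to precondition once they are restricted to a box.

**Lemma IV.2.** There is an absolute constant $r_0$, independent of $L$, such that for every box $B$ and all sufficiently small $\mu$,
$$\sum_{B'}(A_\nu)_{B'}^{-1}\asymp(A_\nu)_B^{-1},\qquad\nu=1,2.$$
The sum runs over the boxes $B'\subseteq B$ with at most $r_0$ points on each side.

*Proof.* See the Appendix. ∎

### C. Lower bounds

**Theorem IV.2.** For every $R\ge1$ there are a planar graph with at most 1152 unknowns per vertex, and constants $C,\mu_0>0$, such that the following hold for $0<\mu<\mu_0$.

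1) For every local rule of radius $R$ on the s.p.d. matrices, some s.p.d. $A$ satisfies
$$\kappa_{r_0}(A)\le C,\qquad\kappa(G(A)A)\ge\mu^{-2}/C.$$
2) For every local rule of radius $R$ on the 3-assembled matrices, some 3-assembled $A$ satisfies
$$\kappa_{r_0}(A)\le C\mu^{-2},\qquad\kappa(G(A)A)\ge\mu^{-4}/C.$$

*Proof.* We prove Point $\nu$) using $A_\nu$. Let $w=24R+19$ and $L=15w$. The graph consists of two disjoint copies of $\mathcal P_L$.

*Five colors.* For $k=1,\dots,5$, give color $k$ to the coordinates congruent to one of $kw,\dots,kw+5$ modulo $5w$. Let $U_k$ contain the unknowns at those torus points that have no coordinate of color $k$.

On a ball of radius $R$ in $\mathcal P_L$, each torus coordinate ranges over at most two cyclic intervals of at most $12(2R+1)<w-6$ points. Each of these four intervals meets at most one color. So the ball lies in some $U_k$, as Theorem IV.1 requires.

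For $\tau\ne\emptyset$, the set $U_\tau$ is a union of boxes at mutual $\ell_\infty$-distance at least 7, and $A_\nu$ does not couple them. In particular, $S$ is a sum of box inverses. By (1) and Lemma IV.1,
$$f_\nu^TSf_\nu\le C\mu^{2\nu}.\tag{11}$$

*The rule performs badly.* By locality, the rule maps $A'\oplus A''$ to $G'(A')\oplus G''(A'')$, where $G'$ and $G''$ are local rules on one copy. After exchanging the copies if necessary,
$$\lambda_{\min}\big(G''(A_\nu)A_\nu\big)\le\lambda_{\min}\big(G'(A_\nu)A_\nu\big).$$
Apply Theorem IV.1 to $G'$ and $A_\nu$, and let $\tau\ne\emptyset$ attain the maximum $\Lambda$. By (9) and (11), both eigenvalues above are at most $C\Lambda\mu^{2\nu}$. Take
$$A=A_\nu^{(\tau)}\oplus A_\nu.$$
Then $G(A)A$ has the eigenvalue $\Lambda$ on the first copy, and an eigenvalue at most $C\Lambda\mu^{2\nu}$ on the second. Hence $\kappa(G(A)A)\ge\mu^{-2\nu}/C$.

*A sparse competitor performs well.* On the first copy, use the sum from Lemma IV.2 on each box of $U_\tau$, and the identity elsewhere. This has range $r_0$ and gives a spectrum in $[1/C,C]$. On the second copy, use $K$ if $\nu=1$ and $\mu^2K$ if $\nu=2$. By (8), $\kappa_{r_0}(A)\le C\mu^{-2(\nu-1)}$. ∎

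The range $r_0$ of the competitor stays fixed however large the radius $R$ is. The second copy is needed only because a rule may rescale its output. For the convergent rules of Remark IV.1, the same argument gives $\lambda_{\min}(G(A_\nu)A_\nu)\le C\mu^{2\nu}$ on $A_\nu$ itself.

The example also separates sparse approximate inverses from factorized ones, such as those of [12], even when the factor is optimized globally.

**Theorem IV.3.** For every $s$ and $M$ there is an s.p.d. matrix $A$ on a subgraph of the triangular lattice, with at most 1152 unknowns per vertex, such that

1) $A^{-1}$ has range 1;
2) $\kappa(YY^TA)\ge M$ for every $Y$ of full row rank with at most $s$ nonzero entries per column, whatever the number of columns.

*Proof.* Take $A=A_1$ with odd $L\ge6s+8$. Point 1) is (8).

Split the support of a column $y$ of $Y$ into clusters, joining torus points at $\ell_\infty$-distance at most 6. There are at most $s$ clusters, each lies in a box, and the corresponding pieces of $y$ are $A$-orthogonal. Lemma IV.1 gives $(f_1^Ty)^2\le Cs\mu^2\|y\|_A^2$. Summing over the columns and using (9),
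$$\lambda_{\min}(YY^TA)\le Cs\mu^2\operatorname{tr}(YY^TA)\le4L^2Cs\mu^2\,\lambda_{\max}(YY^TA).$$
Choose $\mu$ small enough. ∎

### D. Classification

**Theorem IV.4.** Let $\mathcal F$ be a minor-closed class of graphs that omits some graph, and let $r\ge1$. On each graph in $\mathcal F$ there are Schwarz rules of radius $O(r)$, or $O(pr)$ in Point 2), with the following guarantees. The implied constants depend only on $\mathcal F$.

1) $\kappa(SA)\le24\,\kappa_r(A)$ for all diagonally dominant $A$.
2) $\kappa(SA)\le6\,\kappa_r(A)^2$ for all $p$-assembled $A$.
3) $\kappa(SA)\le2\,\kappa_r(A)$ for all s.p.d. $A$, if $\mathcal F$ has bounded treewidth.

Conversely, suppose that $\mathcal F$ has unbounded treewidth and $r\ge r_0$. For every $R$, some graph in $\mathcal F$ has the following property. For local rules of radius $R$ and finite nondecreasing functions $\Phi$, a guarantee $\kappa(G(A)A)\le\Phi(\kappa_r(A))$

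4) cannot hold for all s.p.d. $A$;
5) can hold for all 3-assembled $A$ only if $\liminf_{t\to\infty}\Phi(t)/t^2>0$.

*Proof.* Points 1)–3) follow from Lemma II.1 together with Theorem III.1, Theorem III.2 and Lemma III.4, taking $s=2r+1$.

Graphs that exclude a fixed planar minor have bounded treewidth [26]. So a minor-closed class of unbounded treewidth contains every planar graph. Since $\kappa_r\le\kappa_{r_0}$, Points 4) and 5) follow by letting $\mu\to0$ in Theorem IV.2. ∎

## V. Time complexity analysis

As an explicit matrix, $S$ is denser than its competitors, but it never has to be formed. Consider a $d$-dimensional grid with bounded block size, and competitors with $s\ge2$ nonzero blocks per row. The subdomains for Theorem III.1 are then boxes of side $O(s)$. They can be factorized independently, and the standard operation counts for nested dissection (see [27] for $d=2$) give Table II.

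**TABLE II.** Operations per unknown.

| $d$ | Building $S$ | Applying $S$ | Applying a competitor |
|---|---|---|---|
| 1 | $O(1)$ | $O(1)$ | $\Theta(s)$ |
| 2 | $O(s)$ | $O(\log s)$ | $\Theta(s)$ |
| 3 | $O(s^3)$ | $O(s)$ | $\Theta(s)$ |

For $d\le3$, an iteration with $S$ therefore costs at most a constant times an iteration with the competitor. For diagonally dominant $A$, the standard PCG iteration bound $\frac12\sqrt\kappa\ln(2/\varepsilon)$ for $S$ is at most $\sqrt{40}<7$ times that of the competitor. Optimizing both the pattern and the entries of a sparse approximate inverse can thus improve the resulting work bound by only a constant factor.

## VI. Conclusion

We have determined the loss from building a preconditioner locally. On every proper minor-closed class that contains the planar graphs, it is a constant for diagonally dominant matrices, a square for assembled matrices, and unbounded for general s.p.d. matrices. On classes of bounded treewidth, which include block tridiagonal systems, it is always a constant. Overlapping Schwarz attains each of the finite guarantees.

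These results compare eigenvalues and condition numbers. They do not compare exact PCG iteration counts, which can also benefit from repeated eigenvalues as in [1]. They also do not cover competitors applied by global triangular solves. In future work, it would be useful to find the best dependence on $q$ in Theorem III.1, to compute $r_0$, and to learn whether the square is attained by standard discretizations of elasticity or Maxwell's equations.

## Appendix

### A. Proof of Lemma IV.2

By Point 1) of Lemma IV.1, it suffices to treat $\nu=2$. On vectors supported in a box, $D$ acts exactly as it does on $\mathbb Z^2$. We therefore work with finite boxes of $\mathbb Z^2$, where $L$ plays no role.

*Limit spaces.* For a box $B$, the orthogonal projector onto $\{Du:\operatorname{supp}u\subseteq B\}$ is
$$\Pi_B(\mu)=D\,(A_2)_B^{-1}D^*.$$
It acts on the finite-dimensional space of $\mathbb C^4$-valued functions supported within $\ell_\infty$-distance 3 of $B$. Its entries are bounded rational functions of $\mu>0$. So it converges as $\mu\to0$ to an orthogonal projector, whose range we call $\mathcal K_B$. Passing to the limit shows that translating $B$ translates $\mathcal K_B$, and that $\mathcal K_{B'}\subseteq\mathcal K_B$ whenever $B'\subseteq B$.

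*Finite generation.* For $a,b\ge0$ let $B_{ab}=\{3,\dots,a+3\}\times\{3,\dots,b+3\}$. Encode $\sigma\in\mathcal K_{B_{ab}}$ by the bihomogeneous polynomial
$$\sum_{j=0}^{a+6}\sum_{k=0}^{b+6}\sigma(j,k)\,z_1^j\,t_1^{a+6-j}\,z_2^k\,t_2^{b+6-k}.$$
Multiplication by $t_1$ encodes the inclusion of $\mathcal K_{B_{ab}}$ in $\mathcal K_{B_{a+1,b}}$. Multiplication by $z_1$ encodes translation by $(1,0)$, which also maps into $\mathcal K_{B_{a+1,b}}$. The variables $t_2$ and $z_2$ act likewise in the second coordinate. The span of all these polynomials is therefore a bigraded submodule of $\mathbb C[z_1,t_1,z_2,t_2]^4$.

By Hilbert's basis theorem, this submodule has finitely many bihomogeneous generators. Each comes from some $\mathcal K_{B_{a'b'}}$. Let $r_0$ be the largest side length among these boxes.

Every element of bidegree $(a+6,b+6)$ is a linear combination of generators multiplied by monomials $z_1^jt_1^{a-a'-j}z_2^kt_2^{b-b'-k}$ with nonnegative exponents. Such a product encodes an element of $\mathcal K_{B'}$, where $B'=B_{a'b'}+(j,k)\subseteq B_{ab}$. After translation, every box $B$ thus satisfies
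$$\mathcal K_B=\sum_{B'}\mathcal K_{B'},\tag{12}$$
with $B'$ running over the sub-boxes of $B$ whose sides are at most $r_0$.

*Small positive $\mu$.* By (12), the matrix $I-\Pi_B(\mu)+\sum_{B'}\Pi_{B'}(\mu)$ has a positive definite limit as $\mu\to0$. It is therefore at least $cI$ for small $\mu$, where $c>0$ depends on $B$. The range of each $\Pi_{B'}(\mu)$ lies in that of $\Pi_B(\mu)$, so compressing by $\Pi_B(\mu)$ gives
$$c\,\Pi_B(\mu)\preceq\sum_{B'}\Pi_{B'}(\mu)\preceq N_B\,\Pi_B(\mu),$$
where $N_B$ is the number of sub-boxes. Multiply by $E$ on the left and $E^*$ on the right. Since $ED=I$, we obtain
$$c\,(A_2)_B^{-1}\preceq\sum_{B'}(A_2)_{B'}^{-1}\preceq N_B\,(A_2)_B^{-1}.$$
A given torus has finitely many boxes, so the constants and the threshold for $\mu$ can be chosen to depend only on $L$. ∎
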